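\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage[margin=2.4cm]{geometry}

\newcommand{\F}{\mathcal F}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Var}{\operatorname{Var}}

\title{Calibration of the scale prior in capture-recapture models, with or without identifiability: a sum rule for detection-averaged coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether the scale prior $1/N$ should be the default prior for abundance $N$ has been argued largely in terms of posterior propriety. We ask instead whether its credible limits are right as often as they claim to be. We treat all capture-recapture models in which individually recognized animals are detected independently, with any proper prior on the detection parameters. Abundance is held fixed, and coverage is averaged over the detection prior. Under the scale prior, the coverage errors of the randomized posterior quantiles all have one sign. If the log capture probability has a finite prior mean, their sum over all $N$, with weights $1/N$, equals an explicit finite constant. Thus lower limits never undercover, and upper limits can undercover by a given amount only at population sizes whose reciprocals are summable. When there are finitely many possible capture histories, both limits attain their nominal coverage as $N\to\infty$, without any assumption of smoothness or identifiability. In that case we also find the limiting coverage under each prior $N^{-s}$, $s\ge0$, whose posterior is proper with probability tending to one. If abundance is identified, all these priors are calibrated in the limit. If it is not, only the scale prior is.
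\end{abstract}

\section{Introduction}

A survey of an animal population usually ends with an interval for its size $N$. In a Bayesian analysis this interval depends on two priors, one for detection and one for $N$. Earlier studies with the same species and equipment may inform the first. They often say little about the number of animals at a new site, so the second is chosen by convention. It is therefore worth knowing which convention can be trusted, and in what sense.

\citet{link2013} advised ecologists to replace the discrete uniform prior ($\propto1$) by the scale prior ($\propto1/N$), partly because the former can give an improper posterior \citep{kahn1987,york1992}. The advice was debated by \citet{villa2014} and \citet{link2014}. \citet{gopalaswamy2016} then derived propriety conditions for the models $M_0$ and $M_h$ of \citet{otis1978}. They concluded that the efficiency of the likelihood is what matters, and that no prior deserves a blanket recommendation. Propriety cannot settle this disagreement, because a proper posterior may still put $N$ in the wrong place.

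A more direct criterion is coverage. Here the available theory goes model by model, or needs regularity. Large-sample theory assumes a smooth, identified model \citep{sanathanan1972}, as does the theory of probability matching \citep{welch1963}. Objective priors for $N$ are derived separately for each likelihood \citep{berger2012}, and small-sample coverage is checked numerically, as \citet{rivest2023} do for two capture occasions. Yet heterogeneity can make abundance unidentifiable \citep{link2003}, and the scale prior is used in flexible latent class models \citep{manrique2016} for which identifiability can fail \citep{aleshin2021}.

In this study we treat all these models at once. We fix the true $N$ and average coverage over the prior for the detection parameters only. With this criterion we:
\begin{enumerate}
\item Show that the coverage errors of the scale prior have one sign at every $N$ and, under a logarithmic moment condition, compute their weighted total exactly (Theorem 1).
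\item Prove that its lower and upper limits both have nominal coverage as $N\to\infty$ in every model with finitely many capture histories, identified or not (Theorem 2).
\item Show that, in such models, another power prior with an eventually proper posterior shares this property if and only if abundance is identified (Theorem 3).
\item Find all priors whose lower limits are valid at every $N$ in every model, and show that no prior $N^{-s}$, $s\ge0$, does the same for upper limits (Theorems 4 and 5).
\end{enumerate}

Several ingredients are borrowed. The negative binomial form of the posterior under the scale prior is a standard computing device \citep{fienberg1999,manrique2016,aleshin2021}. Our coverage criterion was used in numerical studies in particle physics by \citet{demortier2010}. It is more demanding than coverage averaged over a proper prior on \emph{all} parameters, which is automatic \citep[e.g.][]{heinrich2004}. \citet{gustafson2012} discusses prior-averaged coverage in partially identified models. The sign statement in Theorem 1 is a discrete relative of a known property of the supermartingale that \citet{azema1972} attached to a random time \citep[see][Section 3.2]{nikeghbali2005}, and Theorem 5 uses the secret sharing scheme of \citet{shamir1979}. To our knowledge, the link between that supermartingale and the posterior of $N$ is new, as are the sum rule and the limit theorems in this generality.

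\section{Methods}

\subsection{A common form for capture-recapture models}

Let $\theta$ collect the detection parameters, which may be infinite-dimensional. The joint prior is $\pi_1(d\theta)\pi_2(N)$, and $\pi_1$ is always proper. Given $\theta$, the animals behave independently. Each is caught at least once with probability $p=p(\theta)\in(0,1)$. A caught animal leaves a \emph{record}, usually its capture history, with distribution $q=q_\theta$ on a space $\Y$. Individual random effects are integrated out of $p$ and $q$, and all spaces are standard Borel. The data are the number $n$ of distinct animals caught (often written $M_{K+1}$ for $K$ occasions) and their records $Y_1,\dots,Y_n$. When $\Y$ is finite, the likelihood is
\[
\binom Nn p^n(1-p)^{N-n}\prod_{i=1}^n q(Y_i).
\]

By a \emph{model} we mean any such specification together with $\pi_1$. This includes $M_0$, $M_t$, $M_b$, $M_h$ and their combinations, log-linear and latent class models, and spatial models with independent animals in a fixed region. We say that abundance is \emph{identified} if $p$ is, $\pi_1$-almost surely, a function of $q$.

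It helps to construct all population sizes together. Draw $\theta$ from $\pi_1$ and imagine an endless row of animals, of which the first $N$ form the population. Let $T_k$ be the position in the row of the $k$th caught animal, and let $Y_k$ be its record. Let $n_N$ be the number caught among the first $N$, so that $n_N\ge k$ exactly when $T_k\le N$. Given $\theta$, the sequences $(T_k)$ and $(Y_k)$ are independent. The symbols $P$ and $E$ always refer to this construction, so $N$ is never random. We write $\F_k$ for the $\sigma$-field generated by $Y_1,\dots,Y_k$, and $E_k=E(\,\cdot\mid\F_k)$.

\medskip
\noindent{\bf Lemma 1.} Suppose that $k\ge1$ animals are caught. The posterior probability that abundance equals $j$ is proportional to
\[
j\,\pi_2(j)\,P(T_k=j\mid\F_k).
\]
Under the scale prior, the posterior is therefore the law of $T_k$ given $\F_k$.

\medskip
\noindent{\bf Proof.} The likelihood of size $j$, integrated over $\theta$ and taken as a density relative to the law of $(Y_1,\dots,Y_k)$, is
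\begin{equation}\label{eq:dual}
P(n_j=k\mid\F_k)=E_k\Big[\binom jk p^k(1-p)^{j-k}\Big]=\frac jk\,P(T_k=j\mid\F_k).
\end{equation}
Multiply by $\pi_2(j)$. \hfill$\square$

\subsection{Measuring the coverage of credible limits}

Let $G$ be the posterior distribution function of abundance, and let $\hat N_u=\min\{j:G(j)\ge u\}$ for $0<u<1$. The lower limit $\hat N_u$ and the upper limit $\hat N_{1-u}$ each claim to miss with probability $u$. If the posterior is improper we set $G=0$ and $\hat N_u=\infty$, which is the limit obtained by truncating the prior at larger and larger values. If nothing is caught we report the interval $[0,\infty)$, and neither limit misses.

\paragraph{Randomized ranks} Since $N$ is an integer, exact identities require that ties be broken. Let $\xi$ be uniform on $(0,1)$ and independent of everything else. For the scale prior, put
\[
U_N=\begin{cases}G(N)-\xi\{G(N)-G(N-1)\}&\text{if }n_N\ge1,\\ 1-\xi P(n_N=0)&\text{if }n_N=0,\end{cases}
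\qquad D_N(u)=u-P(U_N\le u).
\]
Thus $U_N$ is the rank of the true abundance in its posterior, with empty samples placed at the top. Perfect calibration at $N$ would mean that the \emph{coverage error} $D_N$ vanishes. The ordinary, unrandomized limits satisfy
\begin{equation}\label{eq:miss}
P(N<\hat N_u)\le u-D_N(u),\qquad P(N>\hat N_{1-u})\le u+D_N(1-u),
\end{equation}
because the first event implies $U_N\le u$ and the second implies $U_N>1-u$.

\subsection{Establishing a sum rule for the scale prior}

Let $\rho_u(x)=u\max(x,0)+(1-u)\max(-x,0)$ be the usual loss for estimating a $u$-quantile. For an integrable variable $Z$ and a $\sigma$-field $\mathcal G$, put
\[
R_u(Z\mid\mathcal G)=\inf_C E\rho_u(Z-C),
\]
the infimum being over integrable $\mathcal G$-measurable $C$. This measures the uncertainty about $Z$ that remains once $\mathcal G$ is known. We write $R_u(Z)$ when $\mathcal G$ is trivial. Finally, let $H_j=1+1/2+\dots+1/j$, with $H_0=0$, and let $Z_1=H_{T_1-1}$.

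\medskip
\noindent{\bf Theorem 1 (sum rule).} Take any model, the scale prior, and $0<u<1$.
\begin{enumerate}
\item[(i)] $D_N(u)\ge0$ for every $N\ge1$.
\item[(ii)] If $E\log(1/p)<\infty$, then
\begin{equation}\label{eq:sumrule}
\sum_{N=1}^\infty\frac{D_N(u)}N=R_u(Z_1)-R_u\big(\log(1/p)\mid q\big).
\end{equation}
The right side is finite, and is at most $\sqrt{u(1-u)\{\zeta(2)+\Var(\log p)\}}$, where $\zeta(2)=\sum_j j^{-2}<1.65$.
\end{enumerate}

\noindent{\bf Proof.} We reveal the records one at a time and split $D_N(u)$ into nonnegative contributions. Their weighted sums over $N$ telescope. The details are in Appendix \ref{app:1}.

\medskip
The first term in (\ref{eq:sumrule}) is the uncertainty about abundance, on a harmonic (nearly logarithmic) scale, when we know only that one animal was caught. The second is the uncertainty that no number of records can remove. The total coverage error is thus exactly the amount that can be learned.

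By (\ref{eq:miss}), the lower limit is valid at every $N$, however small. The equal-tailed interval has coverage at least $1-2u-D_N(1-u)$. For example, under the condition in (ii), let $\mathcal B_\varepsilon$ be the set of sizes at which the 95\% interval has coverage below $0.95-\varepsilon$. Then
\[
\sum_{N\in\mathcal B_\varepsilon}\frac1N\le\frac{0.16}{\varepsilon}\sqrt{1.65+\Var(\log p)}.
\]
This bound involves the model only through the prior variance of $\log p$.

\subsection{Establishing two-sided calibration without identifiability}

Theorem 1 leaves room for a sparse set of bad population sizes. The following condition excludes them.

\medskip
\noindent{\bf Condition R.} The distributions $q_\theta$ have jointly measurable densities with respect to a $\sigma$-finite measure $\mu$. There are a constant $\kappa$ and estimators $\hat q_k$ based on $Y_1,\dots,Y_k$ such that
\[
E\big\|\sqrt{\hat q_k}-\sqrt q\,\big\|_{L^2(\mu)}^4\le\kappa^2/k^2\qquad(k\ge1).
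\]

Condition R concerns only the records of caught animals. It places no restriction on the relation between $p$ and $q$.

\medskip
\noindent{\bf Theorem 2 (two-sided calibration).} Every model with finitely many possible records satisfies Condition R. Under Condition R and the scale prior, $\sup_uD_N(u)\to0$ as $N\to\infty$. Moreover, for every $0<u<1$ and every event $C$ that is determined by $q$ and has $P(C)>0$,
\[
P(N<\hat N_u\mid C)\to u\qquad\text{and}\qquad P(N>\hat N_{1-u}\mid C)\to u.
\]

\noindent{\bf Proof.} We bound $\int_0^1D_N(u)\,du$ by a sum of squared martingale increments and show that this sum vanishes. The details are in Appendix \ref{app:2}.

\medskip
The statement about $C$ shows that errors in different observable parts of the parameter space do not merely cancel. If $q$ determines $\theta$, the limiting coverage is nominal when averaged over any fixed set of positive prior probability, however small.

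\subsection{Comparing the scale prior with other priors}

Consider now $\pi_2(N)\propto N^{-s}$, so that $s=0$ is the discrete uniform prior and $s=1$ is the scale prior. Let $Q_q$ be the conditional quantile function of $1/p$ given $q$, and define
\begin{equation}\label{eq:lorenz}
\Lambda_q(v)=\int_0^vQ_q(t)^{1-s}\,dt\Big/\int_0^1Q_q(t)^{1-s}\,dt,\qquad0\le v\le1.
\end{equation}
For $s=0$ this is the Lorenz curve of $1/p$ given $q$.

\medskip
\noindent{\bf Theorem 3 (power priors).} Assume Condition R and let $s\ge0$. Suppose that the posterior under $N^{-s}$ is proper with probability tending to one as $N\to\infty$, which is automatic for $s\ge1$. Then $\Lambda_q$ is almost surely well defined, and for $0<u<1$,
\[
P(N<\hat N_u)\to E\Lambda_q^{-1}(u),\qquad P(N>\hat N_{1-u})\to1-E\Lambda_q^{-1}(1-u).
\]
If abundance is identified, or if $s=1$, both limits equal $u$. If abundance is not identified, then for every $u$ the first limit exceeds $u$ when $s<1$, and the second exceeds $u$ when $s>1$.

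\medskip
\noindent{\bf Proof.} The posterior rank under $N^{-s}$ is a transform of the rank under $1/N$, and the transform converges to $\Lambda_q$. The details are in Appendix \ref{app:3}.

\medskip
There is also a characterization in finite samples, which is not confined to powers.

\medskip
\noindent{\bf Theorem 4 (priors with valid lower limits).} Let the support of $\pi_2$ be $\{1,2,\dots\}$ or $\{1,\dots,M\}$. Then $P(N<\hat N_u)\le u$ for every model, every $N$ in the support and every $u$ if and only if $N\pi_2(N)$ is nonincreasing. Among these priors, the scale prior gives the largest lower limit for every data set.

\medskip
\noindent{\bf Proof.} Sufficiency follows from Theorem 1, and necessity from a survey that is almost a census. The details are in Appendix \ref{app:4}.

\medskip
Our last result shows that upper limits have no such guarantee, and that Condition R cannot simply be dropped from Theorem 2.

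\medskip
\noindent{\bf Theorem 5 (exceptional sizes exist).} There are a model with $p$ uniform on $(1/2,1)$ and sizes $N_m\to\infty$ with the following property. For every prior $N^{-s}$ with $s\ge0$, and every $0<u<1$, we have $P(N>\hat N_{1-u})\to1$ along $N=N_m$. The same happens along a sequence of models, one for each $m$, that have finitely many possible records.

\medskip
\noindent{\bf Proof.} We construct records that show $p$ to be large just as enough animals have been caught. The details are in Appendix \ref{app:5}.

\section{Conclusions}

Consider first the models of \citet{gopalaswamy2016}. In their $M_0$ model, the capture probability per occasion has a Beta$(a,b)$ prior. In their $M_h$ model, individual capture probabilities are Beta$(\alpha,\beta)$, and $\alpha,\beta$ have independent gamma priors with shapes $a,b$ and a common scale. In both, $p$ is at least as large as a Beta$(a,b)$ variable, and there are finitely many histories. So Theorems 1 and 2 apply for all $a,b>0$. With $K\ge3$ occasions abundance is identified in both \citep{holzmann2006}. By Theorem 3, the uniform prior is then also calibrated in the limit, provided its posterior is eventually proper. This supports their view that an informative likelihood makes the choice unimportant, at least in large populations.

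At a fixed $N$, however, propriety gives no protection. Take their $M_h$ model with the uniform prior and $1<a\le2$, where they show that the posterior is proper. Lemma 1 gives $G(N)\le N/\{kE_k(1/p)\}$ when $k$ animals are caught. On the set $0<\alpha\le1\le\beta\le2$ we have $p\le K\alpha$, and each nonzero history has probability at least $\alpha(K+2)^{-K}$. So $q$ is bounded below there, and
\[
E_k(1/p)\ge c\int_0^1\alpha^{a-2}\,d\alpha=\frac c{a-1}\qquad(1\le k\le N),
\]
where $c>0$ does not depend on $a$ or on the data. For given $N$ and $u$, and $a$ close enough to 1, the lower limit therefore exceeds $N$ for \emph{every} nonempty sample. Under the scale prior it does so with probability at most $u$.

Without identifiability the difference persists in large populations. Take the multinomial model of \citet{york1992} with two lists and a Dirichlet$(\frac12,\frac12,\frac12,\frac12)$ prior. Then $p\sim\mathrm{Beta}(\frac32,\frac12)$ independently of $q$, and the uniform prior gives a proper posterior. Write $p=\cos^2t$. The prior density of $t$ on $(0,\pi/2)$ is $(4/\pi)\cos^2t$, and weighting it by $1/p$ makes it uniform. Theorem 3 gives
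\[
P(N<\hat N_u)\to u+\frac{\sin(\pi u)}\pi .
\]
A lower limit that claims an error rate of 2.5\% thus errs about 5\% of the time. Under the scale prior the limiting rate is 2.5\%.

\section{Discussion}

There is, then, a precise sense in which one prior for $N$ can be recommended across models. The scale prior gives the largest lower limits of any prior whose lower limits are always valid. It is also the only prior $N^{-s}$, $s\ge0$, that is asymptotically calibrated in every model with finitely many histories. Theorem 3 locates the boundary between the positions of \citet{link2013} and \citet{gopalaswamy2016}. Under its assumptions, the exponent ceases to affect limiting coverage exactly when abundance is identified. Four points should be kept in mind when using these results.

\begin{enumerate}
\item Coverage is averaged over $\pi_1$. We do not claim coverage at each fixed $\theta$. Theorem 1 describes a long run of surveys whose abundances are arbitrary and whose detection parameters vary as $\pi_1$ says. Theorem 2 allows the distribution of $q$ to be reweighted, but still relies on the prior for $p$ given $q$. The scale prior cannot repair a wrong belief about the animals that are never seen.
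\item Data augmentation truncates the prior at some $M$. By Theorem 4, a truncated scale prior keeps the guarantee for lower limits whatever $M$ is, and a truncated uniform prior with $M\ge2$ does not have it. Our statements about upper limits refer to the untruncated prior.
\item The model in Theorem 5 is artificial. It shows only that a guarantee for upper limits at every $N$ must use some structure of the model at hand. Theorem 2 gives no rate of convergence.
\item The proofs use individual recognition and the independence of animals given $\theta$. They do not cover the unmarked counts of \citet{kahn1987}, misidentification, or competition for single-catch traps.
\end{enumerate}

\clearpage
\section{Appendices}

We write $x\wedge y=\min(x,y)$, and $\F_\infty$ for the $\sigma$-field generated by all the records. Two facts are used repeatedly. By the law of large numbers, $q$ is $\F_\infty$-measurable up to null sets. Given $q$, the records are independent of $\theta$ and of $(T_k)$. It follows that the law of $p$ given $\F_\infty$ is its law given $q$.

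\subsection{Proof of Theorem 1}\label{app:1}

\noindent{\bf Part (i).} For $N\ge1$ and $k\ge0$, define
\[
A_k=A_{k,N}=P(n_N\ge k\mid\F_k),\qquad B_k=B_{k,N}=P(n_N>k\mid\F_k).
\]
Then $A_0=1$, $B_k=A_{k+1}=0$ for $k\ge N$, and
\begin{equation}\label{eq:AB}
B_k=E_kA_{k+1},\qquad A_k-B_k=P(n_N=k\mid\F_k).
\end{equation}
On $\{n_N=k\}$ with $k\ge1$, Lemma 1 and (\ref{eq:dual}) give
\begin{equation}\label{eq:GA}
G(N)=A_k,\qquad G(N)-G(N-1)=\frac kN(A_k-B_k).
\end{equation}
Define $W_N=A_k-\xi(A_k-B_k)$ on $\{n_N=k\}$, for each $k\ge0$. Since $k\le N$, we have $W_N\le U_N$, with equality when $n_N=0$. Given $\F_k$ and $n_N=k$, the variable $W_N$ is uniform on $(B_k,A_k)$. Hence
\begin{equation}\label{eq:W}
P(W_N\le u,\ n_N=k\mid\F_k)=A_k\wedge u-B_k\wedge u.
\end{equation}
Put
\begin{align*}
I_{k,N}&=E(A_k\wedge u)-E(B_k\wedge u)-P(U_N\le u,\ n_N=k),\\
J_{k,N}&=E(B_k\wedge u)-E(A_{k+1}\wedge u).
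\end{align*}
By (\ref{eq:W}) and $W_N\le U_N$, we have $I_{k,N}\ge0$ and $I_{0,N}=0$. By (\ref{eq:AB}) and Jensen's inequality for the concave function $x\wedge u$, we have $J_{k,N}\ge0$. Adding over $k$ and using $A_0\wedge u=u$ gives
\begin{equation}\label{eq:decomp}
D_N(u)=\sum_{k\ge1}I_{k,N}+\sum_{k\ge0}J_{k,N}\ge0.
\end{equation}

\noindent{\bf Part (ii).} Put $Z_k=H_{T_k-1}-H_{k-1}$ and $Z_\infty=\log(1/p)$. We first show that
\begin{equation}\label{eq:Z}
E(Z_k-Z_\infty\mid\theta)=0,\qquad E(Z_k-Z_\infty)^2\le\sum_{j\ge k}j^{-2}.
\end{equation}
Let $\Gamma_j$ be the sum of the first $j$ of a sequence of independent standard exponential variables, independent of everything else. Then $\log\Gamma_j$ has mean $H_{j-1}$ minus Euler's constant, and variance $\sum_{i\ge j}i^{-2}$. A geometric sum of exponentials is exponential, so given $\theta$ the variable $p\Gamma_{T_k}$ has the law of $\Gamma_k$. Also
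\[
Z_k-Z_\infty=E\big\{\log(p\Gamma_{T_k})\mid\theta,T_k\big\}-E\log\Gamma_k.
\]
This proves (\ref{eq:Z}). In particular, every $Z_k$ is integrable.

Next let $\phi(x)=x\wedge u-ux=\min\{(1-u)x,\,u(1-x)\}$. If an integrable $Z$ has conditional distribution function $F$ given $\mathcal G$, then
\[
E\{\rho_u(Z-c)\mid\mathcal G\}=\int_{-\infty}^c(1-u)F(x)\,dx+\int_c^\infty u\{1-F(x)\}\,dx.
\]
This is at least $\int\phi(F(x))\,dx$, with equality when $c$ is the conditional $u$-quantile, which is integrable. Thus
\begin{equation}\label{eq:R}
R_u(Z\mid\mathcal G)=E\int\phi(F(x))\,dx.
\end{equation}
For $Z=Z_k$, the function $F$ is a step function that takes the value $P(T_k\le N\mid\mathcal G)$ on the interval $[H_{N-1}-H_{k-1},\,H_N-H_{k-1})$, of length $1/N$. Therefore
\begin{equation}\label{eq:phi}
\sum_N\frac{E\phi(A_{k,N})}N=R_u(Z_k\mid\F_k),\qquad
\sum_N\frac{E\phi(B_{k,N})}N=R_u(Z_{k+1}\mid\F_k),
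\end{equation}
for $k\ge1$ and $k\ge0$ respectively. All these sums are finite. Since $EB_k=EA_{k+1}$, we have $J_{k,N}=E\phi(B_{k,N})-E\phi(A_{k+1,N})$, and so
\begin{equation}\label{eq:sumJ}
\sum_N\frac{J_{k,N}}N=R_u(Z_{k+1}\mid\F_k)-R_u(Z_{k+1}\mid\F_{k+1}).
\end{equation}

Now fix $k\ge1$. The numbers $A_{k,N}=P(T_k\le N\mid\F_k)$ increase from $A_{k,0}=0$ to $1$ as $N\to\infty$. Given $\F_k$ and $n_N=k$, the variable $U_N$ is uniform on $(A_{k,N-1},A_{k,N})$. So (\ref{eq:dual}) gives
\begin{align*}
\frac{A_{k,N}-B_{k,N}}N&=\frac{A_{k,N}-A_{k,N-1}}k,\\
\frac{P(U_N\le u,\ n_N=k\mid\F_k)}N&=\frac{A_{k,N}\wedge u-A_{k,N-1}\wedge u}k.
\end{align*}
The sums of these over $N$ are $1/k$ and $u/k$. Writing $x\wedge u=\phi(x)+ux$ in $I_{k,N}$, we find that the two terms $u/k$ cancel, and (\ref{eq:phi}) gives
\begin{equation}\label{eq:sumI}
\sum_N\frac{I_{k,N}}N=R_u(Z_k\mid\F_k)-R_u(Z_{k+1}\mid\F_k).
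\end{equation}
All terms in (\ref{eq:decomp}) are nonnegative, so we may sum over $N$ first. The expressions (\ref{eq:sumJ}) and (\ref{eq:sumI}) then telescope:
\[
\sum_N\frac{D_N(u)}N=R_u(Z_1)-\lim_{k\to\infty}R_u(Z_k\mid\F_k).
\]
Since $\rho_u$ is 1-Lipschitz, (\ref{eq:Z}) shows that $R_u(Z_k\mid\F_k)-R_u(Z_\infty\mid\F_k)\to0$. Every integrable $\F_\infty$-measurable $C$ is the $L^1$ limit of $E_kC$, so $R_u(Z_\infty\mid\F_k)$ decreases to $R_u(Z_\infty\mid\F_\infty)$. By (\ref{eq:R}) this equals $R_u(Z_\infty\mid q)$, which proves (\ref{eq:sumrule}).

For the upper bound, we may assume that $\Var(\log p)$ is finite. By (\ref{eq:Z}), $\sigma^2=\Var Z_1\le\zeta(2)+\Var(\log p)$. Write $\rho_u(x)=|x|/2+(u-\frac12)x$ and $m=EZ_1-c$. Then
\[
E\rho_u(Z_1-c)\le\tfrac12\sqrt{\sigma^2+m^2}+(u-\tfrac12)m,
\]
and the minimum of the right side over $m$ is $\sigma\sqrt{u(1-u)}$. \hfill$\square$

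\subsection{Proof of Theorem 2}\label{app:2}

\noindent{\bf Step 1: finitely many records.} Suppose that $\Y$ has $d$ elements, and let $\hat q_k$ be the empirical distribution. Given $\theta$, the count $X=k\hat q_k(y)$ is binomial with mean $\lambda=kq(y)$. If $\lambda\ge1$, then
\[
E\{(\sqrt X-\sqrt\lambda)^4\mid\theta\}\le\lambda^{-2}E\{(X-\lambda)^4\mid\theta\}\le\lambda^{-2}(\lambda+3\lambda^2)\le4.
\]
If $\lambda<1$, the left side is at most $E\{(X-\lambda)^2\mid\theta\}\le1$. Minkowski's inequality over $y$ now gives Condition R with $\kappa=2d$.

\medskip
\noindent{\bf Step 2: the integrated error.} From now on assume Condition R. Let $b_k$ be the Binomial$(N,p)$ probability of $k$. By Jensen's inequality and bounded convergence,
\[
e_N:=\sum_kE(A_k-B_k)^2\le E\sum_kb_k^2\le E\max_kb_k\to0.
\]
By (\ref{eq:AB}) and (\ref{eq:GA}),
\begin{equation}\label{eq:atom}
E(U_N-W_N)\le e_N,\qquad E\big[\{G(N)-G(N-1)\}1_{\{n_N\ge1\}}\big]\le e_N.
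\end{equation}
Integrate (\ref{eq:decomp}) over $u$. The terms $I_{k,N}$ contribute $E(U_N-W_N)$ in total. Since $\int_0^1(x\wedge u)\,du=x-x^2/2$, the term $J_{k,N}$ contributes $\frac12(EA_{k+1}^2-EB_k^2)=\frac12E(A_{k+1}-B_k)^2$. Hence
\begin{equation}\label{eq:int}
\int_0^1D_N(u)\,du\le e_N+\frac12\sum_{k=0}^{N-1}E(A_{k+1}-B_k)^2.
\end{equation}
Fix $0<\varepsilon<1$ and split the sum at $m=\lceil\varepsilon N\rceil$.

\medskip
\noindent{\bf Step 3: the early terms.} Since $B_k=E_kA_{k+1}$ and $B_k\le A_k\le1$,
\[
E(A_{k+1}-B_k)^2=E(1-A_{k+1})^2-E(1-B_k)^2\le E(1-A_{k+1})^2-E(1-A_k)^2.
\]
The terms with $k<m$ therefore total at most $E(1-A_m)^2\le P(n_N<m)$. As $n_N/N\to p$ almost surely, the upper limit of this bound is at most $P(p\le\varepsilon)$.

\medskip
\noindent{\bf Step 4: the late terms.} Put $f=f_{k,N}=P(n_N>k\mid q)$. Conditional independence given $q$ shows that $B_k=E_kf$ and $A_{k+1}=E_{k+1}f$. The next record has predictive density $E_kq(y)$, so Bayes' formula gives
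\[
E_k(A_{k+1}-B_k)^2=\int\frac{\big[E_k\{(f-B_k)q(y)\}\big]^2}{E_kq(y)}\,\mu(dy),
\]
with $0/0=0$. Let $r=\sqrt q$ and $\bar r=E_kr$. Because $E_k(f-B_k)=0$, we may replace $q$ in the numerator by $q-\bar r^2=(r-\bar r)(r+\bar r)$. Also $E_k(r+\bar r)^2=E_kq+3\bar r^2\le4E_kq$. The Cauchy--Schwarz inequality thus yields
\[
E(A_{k+1}-B_k)^2\le4E\big\{(f-B_k)^2\|r-\bar r\|^2\big\},
\]
where $\|\cdot\|$ is the norm of $L^2(\mu)$. The estimator $\hat r=\sqrt{\hat q_k}$ is $\F_k$-measurable, so $\|r-\bar r\|\le\|r-\hat r\|+E_k\|r-\hat r\|$. Hence $E\|r-\bar r\|^4\le16\kappa^2/k^2$. Using Cauchy--Schwarz again, together with $|f-B_k|\le1$, we obtain
\[
E(A_{k+1}-B_k)^2\le\frac{16\kappa}k\,\delta_{k,N},\qquad\delta_{k,N}=\big\{E(f_{k,N}-E_kf_{k,N})^2\big\}^{1/2}\le1.
\]
The terms with $k\ge m$ therefore total at most $(16\kappa/\varepsilon)\int_0^1\delta_{\lfloor tN\rfloor,N}\,dt$.

Suppose that $t\in(0,1)$ is not an atom of $p$. Then $f_{\lfloor tN\rfloor,N}$ converges in $L^2(P)$ to $g_t=P(p>t\mid q)$. Since $g_t$ is $\F_\infty$-measurable, $E_kg_t\to g_t$ in $L^2(P)$ as $k\to\infty$. Thus $\delta_{\lfloor tN\rfloor,N}\to0$ for almost every $t$, and the integral tends to zero by bounded convergence.

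Letting $N\to\infty$ and then $\varepsilon\to0$ in (\ref{eq:int}) gives $\int_0^1D_N\to0$. Now $0\le D_N(u)\le u$, and $D_N(v)\ge D_N(u)-(u-v)$ for $v\le u$. So $\int_0^1D_N\ge D_N(u)^2/2$ for every $u$, and $\sup_uD_N(u)\to0$.

\medskip
\noindent{\bf Step 5: conditioning.} First let $C\in\F_l$ for a fixed $l$. Multiply (\ref{eq:W}) by $1_C$, sum over $k\ge l$, and apply Jensen's inequality as in Appendix \ref{app:1}. This gives
\[
P(U_N\le u,\ n_N\ge l,\ C)\le E\{1_C(A_l\wedge u)\}\le uP(C).
\]
Hence $\limsup_NP(U_N\le u,\ C)\le uP(C)$, and the same holds for the complement of $C$. The two probabilities add to $P(U_N\le u)$, which tends to $u$. Therefore
\begin{equation}\label{eq:mixing}
P(U_N\le u,\ C)\to uP(C).
\end{equation}
Every event in $\F_\infty$ can be approximated in probability by events in $\bigcup_l\F_l$, so (\ref{eq:mixing}) holds for all events determined by $q$. By (\ref{eq:atom}), $G(N)$ and $G(N-1)$ differ from $U_N$ by amounts that tend to zero in probability. Both are thus asymptotically uniform given $C$. For nonempty samples, the two events in the theorem are $\{G(N)<u\}$ and $\{G(N-1)\ge1-u\}$. Since $P(n_N=0)\to0$, the proof is complete. \hfill$\square$

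\subsection{Proof of Theorem 3}\label{app:3}

Put $\gamma=1-s\le1$. Write $G$ and $G_s$ for the posterior distribution functions under $1/N$ and $N^{-s}$. Let $Q_k$ be the quantile function of $T_k/k$ given $\F_k$. Define $\Lambda_k$ by (\ref{eq:lorenz}) with $Q_k$ in place of $Q_q$, whenever the denominator $E_k(T_k/k)^\gamma$ is finite. By Lemma 1, this is exactly when the posterior based on $k$ records is proper, and then
\begin{equation}\label{eq:transform}
G_s(j)=\Lambda_k(G(j))\qquad\text{for all }j.
\end{equation}
We claim that, almost surely, $\Lambda_k$ is defined for large $k$ and tends uniformly to $\Lambda_q$.

By martingale convergence, the law of $1/p$ given $\F_k$ converges weakly, almost surely, to its law given $q$. The negative binomial variance gives
\begin{equation}\label{eq:nb}
E\{(pT_k/k-1)^2\mid\theta,\F_k\}\le1/k.
\end{equation}
So the law of $T_k/k$ given $\F_k$ has the same weak limit. Hence, almost surely, $Q_k(t)\to Q_q(t)$ for almost every $t$. By Scheff\'e's lemma, the claim follows once we show that
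\begin{equation}\label{eq:moment}
E_k(T_k/k)^\gamma\to E(p^{-\gamma}\mid q)\in(0,\infty)\qquad\text{almost surely}.
\end{equation}
For $\gamma\le0$ this holds because $x^\gamma$ is bounded and continuous on $[1,\infty)$. For $0<\gamma\le1$, the inequality $|x^\gamma-1|\le|x-1|$ and (\ref{eq:nb}) give, for $k\ge2$,
\[
(1-k^{-1/2})E_kp^{-\gamma}\le E_k(T_k/k)^\gamma\le(1+k^{-1/2})E_kp^{-\gamma}.
\]
The propriety assumption therefore implies that, almost surely, $E_lp^{-\gamma}<\infty$ for some $l$. For integers $l$ and $L$, the variable $p^{-\gamma}$ is integrable on the event $\{E_lp^{-\gamma}\le L\}\in\F_l$. On that event, martingale convergence gives $E_kp^{-\gamma}\to E(p^{-\gamma}\mid q)<\infty$. These events cover a set of probability one, which proves (\ref{eq:moment}) and the claim.

The function $\Lambda_q$ is continuous and strictly increasing, and $n_N\to\infty$ almost surely. By (\ref{eq:atom}) and (\ref{eq:transform}), both $G_s(N)-\Lambda_q(U_N)$ and $G_s(N-1)-\Lambda_q(U_N)$ tend to zero in probability. Approximate $\Lambda_q^{-1}(u)$ from above and below by simple functions of $q$, and apply (\ref{eq:mixing}). This gives
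\[
P\{\Lambda_q(U_N)\le u\}=P\{U_N\le\Lambda_q^{-1}(u)\}\to E\Lambda_q^{-1}(u).
\]
The limit is continuous in $u$, so the two limits in the theorem follow.

If $s=1$, or if $p$ is constant given $q$, then $\Lambda_q$ is the identity. Otherwise $\Lambda_q$ is not linear. It is convex if $s<1$ and concave if $s>1$, and it fixes $0$ and $1$. Thus $\Lambda_q^{-1}(v)>v$ throughout $(0,1)$ in the first case, and $\Lambda_q^{-1}(v)<v$ in the second. When abundance is not identified, $p$ is nonconstant given $q$ with positive probability. Taking expectations gives the strict inequalities. \hfill$\square$

\subsection{Proof of Theorem 4}\label{app:4}

Let $w(j)=j\pi_2(j)$. By Lemma 1, the posterior under $\pi_2$ is the posterior under the scale prior reweighted by $w$. If $w$ is nonincreasing, this reweighting gives a proper distribution and can only raise the distribution function. Every quantile is then at most the corresponding quantile under the scale prior. Together with Theorem 1(i) and (\ref{eq:miss}), this proves sufficiency and the last assertion.

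Conversely, suppose that the lower limits are always valid. Fix $N$ in the support, and take a model in which $p$ is known. All $N$ animals are caught with probability $p^N$, and in that case $G(N)=w(N)p^N/Ew(T_N)$, read as zero if the denominator is infinite. If this value were below $p^N$, any $u$ strictly between the two would give $P(N<\hat N_u)\ge p^N>u$. Hence
\[
w(N)\ge Ew(T_N)\ge p^Nw(N)+Np^N(1-p)\,w(N+1).
\]
Subtract $p^Nw(N)$, divide by $1-p$, and let $p\uparrow1$. This gives $w(N)\ge w(N+1)$. \hfill$\square$

\subsection{Proof of Theorem 5}\label{app:5}

\noindent{\bf The model.} For $m\ge1$, put $L_m=2^{2^m}$ and $N_m=L_m^3$. Choose a finite field $\mathbb K_m$ with more than $mN_m^2$ nonzero elements. Let $p$ be uniform on $(1/2,1)$. For each $m$ and each $1\le i<L_m$, let $h_{m,i}$ be a random polynomial over $\mathbb K_m$ of degree less than $iL_m^2$. Its constant term is the bit $1_{\{p\ge i/L_m\}}$, and all other coefficients are independent and uniform. The parameter $\theta$ consists of $p$ and all these polynomials. The record of a caught animal contains, for each stage $m$, a fresh uniform nonzero point $x\in\mathbb K_m$ and the values $h_{m,i}(x)$ for all $i$.

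Call the bit $(m,i)$ \emph{open} after $k$ records if these records contain at least $iL_m^2$ distinct points at stage $m$. An open bit can be recovered by interpolation. For a bit that is not open, the values of its polynomial at the distinct points are independent and uniform, whatever the bit is. This is Shamir's observation, and it follows from the full rank of a Vandermonde matrix. The points are independent of $\theta$, and the polynomials are independent given $p$. So the law of $p$ given $\F_k$ is the uniform law conditioned on the values of the finitely many open bits.

\medskip
\noindent{\bf The posterior at $N=N_m$.} Write $L=L_m$, $N=L^3$ and $i=\lfloor Lp\rfloor$. Each of the following events has probability tending to one as $m\to\infty$.
\begin{enumerate}
\item[(a)] The first $N$ records have distinct points at stage $m$. This fails with probability at most $1/m$.
\item[(b)] $\lfloor n_N/L^2\rfloor=i$. Indeed $E(n_N/L^2-Lp)^2\le1/L$, and the fractional part of $Lp$ is uniform.
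\item[(c)] The first multiple of $L^{-1/2}$ above $p$ is at least $p+L^{-3/4}$. This fails with probability $L^{-1/4}$.
\end{enumerate}
Suppose that all three occur and that $n_N=k$. At stage $m$ the open bits are those with index at most $i$, and they all equal 1. No bit of a later stage is open, since $L_{m+1}^2=L^4>N$. Bits of earlier stages only compare $p$ with multiples of $L^{-1/2}$, which are also multiples of $1/L$. So the law of $p$ given $\F_k$ is uniform on an interval with left end $i/L$ and length at least $L^{-3/4}$. It gives probability at most $2L^{-1/4}$ to values below $(i+2)/L$.

For any value $p'\ge(i+2)/L$, event (b) gives $Np'-k\ge L^2$. By Chebyshev's inequality,
\[
P(T_k\ge N\mid p=p')\le P\{\mathrm{Binomial}(N,p')\le k\}\le N/L^4=1/L.
\]
The posterior under the scale prior therefore satisfies $1-G(N-1)\le\eta_m$, where $\eta_m=2L^{-1/4}+L^{-1}\to0$.

For $s\ge1$, reweighting by $j^{1-s}$ can only reduce this upper tail. For $0\le s<1$, we have $1\le(T_k/k)^{1-s}\le T_k/k$, and $E_k(T_k/k)^2\le8$ because $p>1/2$. By Cauchy--Schwarz, the reweighted tail is at most $\sqrt{8\eta_m}$. In either case the posterior probability of the sizes below $N$ tends to one in probability. Hence $P(N>\hat N_{1-u})\to1$.

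Finally, for each $m$ we may delete every stage except the $m$th. The resulting model has finitely many possible records, and the same bounds hold in it at $N=N_m$. \hfill$\square$

\end{document}
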